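# The Q-order of an eighth-order adaptive method with memory can be any number from four to eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torkashvand's adaptive two-step method uses three function values per step and takes its parameters from polynomials that interpolate at all earlier points. We ask whether its order eight holds from each step to the next. Near a simple zero of an analytic function, the R-order is always at least 8. For the Q-order there is a threshold involving $|c_4-c_2c_3|R^3$, where $c_n$ are the normalized Taylor coefficients and $R$ is the radius of convergence. If this number exceeds 1, the method has a finite eighth-order error constant for all but one value of an initial parameter. If it is below 1 and the nearest singularities are two conjugate simple poles, then, under Diophantine and nondegeneracy conditions, every Q-order in $[4,8]$ occurs on a dense set of real starting points near the zero. The value 8 occurs almost everywhere, and the value 4 on a residual set. The equation $1/(1+x^2)=1/5$ is an example. A change of one parameter, with no new evaluations, gives a finite eighth-order error constant at every simple zero of every analytic function.

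**Keywords.** Nonlinear equations, Adaptive methods with memory, Q-order, R-order, Self-accelerating parameter.

**2010 Mathematics Subject Classification.** 65H05, 41A25, 11J86.

## 1. Introduction

Methods with memory, which go back to Traub [15], raise the order of an iteration by reusing old function values. Extending a scheme of Lotfi et al. [8], Torkashvand [13] considered

$$
\begin{cases}
w_k=x_k+\lambda_kf(x_k),\qquad y_k=x_k-\dfrac{f(x_k)}{f[x_k,w_k]+\gamma_kf(w_k)},\\[2mm]
x_{k+1}=y_k-\dfrac{f(y_k)}{p_k'(y_k)+\beta_k(y_k-x_k)(y_k-w_k)},\qquad k=0,1,2,\dots,
\end{cases}\tag{1.1}
$$

where $p_k$ is the quadratic interpolating $f$ at $x_k,w_k,y_k$. With constant parameters the order is four. This is the maximum for three evaluations without memory, by the Kung–Traub conjecture, proved by Colbrook [5].

In the adaptive method, $\lambda_0\ne0$, $\gamma_0$ and $\beta_0$ are given, and

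$$
\lambda_k=-\frac1{N_{3k}'(x_k)},\qquad \gamma_k=-\frac{N_{3k+1}''(w_k)}{2N_{3k+1}'(w_k)},\qquad \beta_k=\frac{N_{3k+2}'''(y_k)}6,\qquad k\ge1.\tag{1.2}
$$

Here $(z_0,z_1,\dots)=(x_0,w_0,y_0,x_1,\dots)$, and $N_n$ interpolates $f$ at $z_0,\dots,z_n$. We call this method $\mathrm{AM}_\infty$. If the interpolants keep only the nodes of the current step and of at most $m$ preceding steps, we call it $\mathrm{AM}_m$.

For $m=1,2,3,4$, the orders found in [13] are $7.53$, $7.94$, $7.993$ and $7.999$. This leads to the order 8 and the efficiency index 2 for the adaptive method. The calculation in [13] assumes that the sequences have orders and then matches exponents. For $m=\infty$, the suppressed constants are divided differences of unbounded order.

Throughout, $f$ is holomorphic near a simple zero $\alpha$, its Taylor series there has radius of convergence $R\le\infty$, and

$$
e_k=x_k-\alpha,\qquad c_n=\frac{f^{(n)}(\alpha)}{n!\,f'(\alpha)},\qquad a=c_4-c_2c_3 .
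$$

A run is *finite* if some node equals $\alpha$, and *infinite* otherwise. The Q-order and the R-order of an infinite convergent run are, respectively [4, 10],

$$
q(x_0)=\liminf_{k\to\infty}\frac{\log|e_{k+1}|}{\log|e_k|},\qquad \liminf_{k\to\infty}\big|\log|e_k|\big|^{1/k}.
$$

Thus $q(x_0)$ is the supremum of the exponents $p$ with $|e_{k+1}|=O(|e_k|^p)$.

Our question is whether $\mathrm{AM}_\infty$ has Q-order eight, as its truncations suggest. For starting points close to $\alpha$ we prove the following.

- The R-order is at least 8 and the Q-order is at least 4 (Theorem 3.1).
- If $|a|R^3>1$, then $e_{k+1}/e_k^8\to-c_2^2c_3a$, except possibly for one value of $\beta_0$ (Theorem 3.2).
- If $|a|R^3<1$ and the nearest singularities are two conjugate simple poles, then, under Diophantine and nondegeneracy conditions, $q$ takes every value in $[4,8]$ on every real interval near $\alpha$. It equals 4 on a residual set (Theorem 5.1). This can happen while every $\mathrm{AM}_m$ with finite $m$ has Q-order above $7.5$ (Corollary 5.4).
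- A modified choice of $\beta_k$ makes $e_{k+1}/e_k^8$ converge for every $f$ (Theorem 3.3).

Brent, Winograd and Wolfe [2] proved that two is the maximal order per function value and that interpolation attains it. Rational interpolation with long or unlimited memory was studied by Larkin [7], Neumaier and Schäfer [9], and Cassel [3]. Sidi [12] analyzed a polynomial method with fixed memory. Adaptive schemes related to (1.2) appear in [6, 14]. To our knowledge, neither the threshold $|a|R^3=1$ nor a loss of Q-order caused by unlimited memory has been described before.

The contrast between measure and category in Section 5 follows the classical pattern of Liouville numbers [11]. A similar contrast, with prescribed intermediate values, was recently found for the linear convergence factors of nonlinear GMRES [16].

Section 2 derives error equations that are uniform in the number of stored nodes. Section 3 applies them to the adaptive method, and Section 4 gives examples. Section 5 contains the main theorem, and Section 6 concludes.

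## 2. Error Equations Without and With Memory

Repeated nodes are interpreted in the Hermite sense, so divided differences are holomorphic in their nodes.

### 2.1. A step without memory

**Lemma 2.1.** *Let $\alpha=0$, and let $x,w,y,x_+$ be one step of (1.1) with parameters $\lambda,\gamma,\beta$. Then $w=xW$, $y=xwY$ and $x_+=xwyX$, where*

$$
W=1+\lambda f[0,x],\qquad Y=\frac{f[0,x,w]+\gamma f[0,w]}{f[x,w]+\gamma f(w)},
$$

$$
X=\frac{Yf[0,y,y]+(\beta-f[x,w,y,y])(1-xY)(1-wY)}{f'(y)+(\beta-f[x,w,y,y])(y-x)(y-w)} .
$$

*Proof.* The first identity follows from $f(x)=xf[0,x]$, and the second from $xf[x,w]-f(x)=xwf[0,x,w]$. For the third, use

$$p_k'(y)=f'(y)-f[x,w,y,y](y-x)(y-w),$$

together with $f'(y)-f[0,y]=yf[0,y,y]$ and $(y-x)(y-w)=xw(1-xY)(1-wY)$. □

For general $\alpha$ we translate, and write $W_k,Y_k,X_k$ for the factors of step $k$. Put

$$
T_k=(\alpha-x_k)(\alpha-w_k)(\alpha-y_k)=-e_k^4W_k^2Y_k,\qquad\text{so that}\quad e_{k+1}=-T_kX_k.\tag{2.1}
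$$

The factors of the initial step are holomorphic in $x_0$ near $\alpha$. At $x_0=\alpha$ their values are

$$
W_0=1+\lambda_0f'(\alpha),\qquad Y_0=c_2+\gamma_0,\qquad X_0=c_2(c_2+\gamma_0)-c_3+\beta_0/f'(\alpha).\tag{2.2}
$$

This recovers the fourth-order error equation of [13, Theorem 2.3].

### 2.2. Steps with memory

Let $\mathcal M_k$ be the list of nodes from earlier steps that are used in step $k$. Define

$$\Omega_k(z)=\prod_{t\in\mathcal M_k}(z-t),\qquad \Pi_k=\Omega_k(\alpha),\qquad L_k=-\log|\Pi_k|,$$

$$
d_{k,1}=\frac{f[\mathcal M_k,x_k,\alpha]}{f'(\alpha)},\quad d_{k,2}=\frac{f[\mathcal M_k,x_k,w_k,\alpha]}{f'(\alpha)},\quad d_{k,3}=\frac{f[\mathcal M_k,x_k,w_k,y_k,\alpha]}{f'(\alpha)}.
$$

We set $T_{k-m}=1$ if $k<m$, and in particular if $m=\infty$. The next theorem shows that $e_k/\Pi_k$ obeys a linear recurrence up to a very small error.

**Theorem 2.2.** *Let $1\le m\le\infty$. There are $C>1$ and a complex disc $\Delta$ centered at $\alpha$ such that $\mathrm{AM}_m$ is defined for all $x_0\in\Delta$, and*

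$$
\sum_n|z_n-\alpha|\le C|e_0|,\qquad |w_k-\alpha|+|y_k-\alpha|\le C|e_k|,\qquad |e_{k+1}|\le C|e_k|^4 .\tag{2.3}
$$

*For $k\ge1$ there are holomorphic functions $v_k,A_k,B_k,D_k$ of $x_0\in\Delta$, bounded by $C^k$, such that $v_1=-X_0$ and*

$$
e_k=\Pi_kv_k,\quad W_k=\Pi_kA_k,\quad Y_k=\Pi_kB_k,\quad X_k=-\Pi_kD_k,\quad v_{k+1}=T_{k-m}D_k.\tag{2.4}
$$

*Moreover, with $|\delta_{k,l}|\le C^k|e_{k-1}|$,*

$$
\begin{cases}
A_k=c_2v_k-d_{k,1}+\delta_{k,1},\\
B_k=c_3v_k+d_{k,2}+\delta_{k,2},\\
D_k=av_k+d_{k,3}-c_2d_{k,2}+\delta_{k,3}.
\end{cases}\tag{2.5}
$$

*Proof.* The method commutes with the replacement of $f$ by $f(\alpha+sz)/(sf'(\alpha))$, if the initial parameters are rescaled. This multiplies $a$ by $s^3$, and it changes the quantities in (2.4) and (2.5) by factors at most exponential in $k$. We may therefore assume that $\alpha=0$, $f'(0)=1$, $|a|\le\frac12$, and that $f$ is holomorphic near $|z|\le2$. By Cauchy's formula, one constant $M$ then bounds the divided differences of all orders with nodes in the unit disc.

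Fix $K\ge2(M+M^2+2)$ so that $K$ also bounds $W_0,Y_0,X_0$ near $0$. Let $r$ be the radius of $\Delta$, to be chosen small. In this proof, $O(u)$ denotes $u$ times a holomorphic function of $x_0$ that is bounded independently of $k$ and $r$.

We argue by induction on $k\ge1$. Assume that:

- the nodes up to $x_k$ have modulus at most $\frac14$, and $|x_{k-1}|\le|x_0|$;
- the factors $W_j,Y_j,X_j$ with $j<k$ are bounded by $K$;
- $x_k=\Pi_kv_k$, where $v_k$ is holomorphic and $|v_k|\le K$.

By (2.1), this holds for $k=1$ when $r$ is small. Drop the index $k$ and put $\varepsilon=x_{k-1}$. Then $w_{k-1}$, $y_{k-1}$ and $\Pi$ are $O(\varepsilon)$, and $x=O(\Pi)$.

Let $P_1,P_2,P_3$ be the three interpolants of step $k$. Their remainders are

$$
f-P_1=(z-x)g_1,\quad f-P_2=(z-x)(z-w)g_2,\quad f-P_3=(z-x)(z-w)(z-y)g_3,
$$

where $g_l$ is $\Omega$ times a divided difference of $f$, and $g_l(0)=\Pi d_l$.

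As long as the nodes have modulus at most $\frac14$, each $g_l$ is the product of $(z-x_{k-1})(z-w_{k-1})(z-y_{k-1})$ and a function bounded by $M$ on $|z|\le\frac12$. By Cauchy's estimates and Leibniz's rule, its first and second divided differences at points that are $O(\varepsilon)$ are themselves $O(\varepsilon)$. Hence, for $z=O(\Pi)$,

$$
g_l(z)=\Pi d_l+O(\varepsilon\Pi),\qquad g_l'(z)=O(\varepsilon),\qquad g_l''(z)=O(\varepsilon).
$$

*The node $w$.* We have $P_1'(x)=f'(x)-g_1(x)$, so

$$
W=\frac{xf[0,x,x]-g_1(x)}{f'(x)-g_1(x)}=\Pi\,\big(c_2v-d_1+O(\varepsilon)\big).
$$

In particular $w=O(\varepsilon\Pi)$.

*The node $y$.* We have

$$P_2'(w)=f'(w)-(w-x)g_2(w)=1+O(\varepsilon\Pi),$$

$$\tfrac12P_2''(w)=\tfrac12f''(w)-g_2(w)-(w-x)g_2'(w)=c_2-\Pi d_2+O(\varepsilon\Pi).$$

Thus $\gamma=-c_2+\Pi d_2+O(\varepsilon\Pi)$. Since $f[0,x,w]=c_2+c_3x+O(\varepsilon\Pi)$ and $f[0,w]=1+O(\varepsilon\Pi)$, Lemma 2.1 gives

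$$Y=\Pi\,\big(c_3v+d_2+O(\varepsilon)\big).$$

In particular $y=O(\varepsilon\Pi)$.

*The node $x_{k+1}$.* We have

$$
\beta=\tfrac16f'''(y)-g_3(y)-(2y-x-w)g_3'(y)-\tfrac12(y-x)(y-w)g_3''(y)=c_3-\Pi d_3+O(\varepsilon\Pi).
$$

Also $f[x,w,y,y]=c_3+c_4x+O(\varepsilon\Pi)$. Therefore

$$
X=c_2Y-c_4x-\Pi d_3+O(\varepsilon\Pi)=-\Pi\,\big(av+d_3-c_2d_2+O(\varepsilon)\big).
$$

These three expressions define $A,B,D$ and prove (2.5). All denominators are $1+O(\varepsilon)$. For $r$ small, independently of $k$, we obtain

$$|W|,|Y|,|X|\le\tfrac12,\qquad |D|\le K/2+M+M^2+1\le K.$$

The three new nodes thus have modulus at most $|x_k|/2$. Finally, $x_{k+1}=T_k\Pi_kD_k=\Pi_{k+1}T_{k-m}D_k$ and $|T_{k-m}|\le1$. This closes the induction and also gives (2.3). □

We shrink $\Delta$ whenever necessary. By (2.3), the errors of the nodes and the terms $\delta_{k,l}$ decay faster than any geometric sequence, uniformly on $\Delta$.

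From $y_0$ on, each nonzero error is smaller in modulus than all earlier ones. The nodes of an infinite run are therefore distinct, and no derivative of $f$ is evaluated.

For fixed memory, the orders found in [13] are true Q-orders.

**Theorem 2.3.** *Let $m<\infty$ and $c_{3m+1}c_{3m+2}(c_{3m+3}-c_2c_{3m+2})\ne0$. Every infinite run of $\mathrm{AM}_m$ starting close to $\alpha$ satisfies $\log|e_{k+1}|/\log|e_k|\to r_m$, where $r_m>7.5$ is the positive root of*

$$r^{m+1}=7(r^m+\dots+r)+4.$$

*Proof.* By (2.4), $v_k\to0$. Also $d_{k,l}\to c_{3m+l}$, so $A_k,B_k,D_k$ have nonzero limits. With $\xi_k=-\log|e_k|$, equations (2.1) and (2.4) give

$$\xi_{k+1}=4\xi_k+4L_k+O(1),\qquad -\log|T_k|=\xi_k+\tfrac34\xi_{k+1}+O(1).$$

Since $\Pi_k=T_{k-1}\cdots T_{k-m}$, it follows that

$$\xi_{k+1}=7(\xi_k+\dots+\xi_{k-m+1})+4\xi_{k-m}+O(1).$$

The coefficients are positive, so $r_m$ is a simple and strictly dominant characteristic root. Hence $\xi_k/r_m^k$ converges. For a large constant $C'$, the sequence $\xi_k-C'$ is eventually positive and satisfies the homogeneous recurrence with $\ge$ in place of $=$. The limit is therefore positive. Finally, $r_m\ge r_1=(7+\sqrt{65})/2$. □

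## 3. Adaptive Methods

From now on $m=\infty$, unless stated otherwise. Then $D_k=v_{k+1}$ and $d_{k,l}=d_{3k+l}$, where

$$d_n=f[z_0,\dots,z_{n-1},\alpha]/f'(\alpha).$$

Theorem 2.2 gives

$$
v_{k+1}=av_k+d_{3k+3}-c_2d_{3k+2}+\delta_{k,3},\tag{3.1}
$$

$$
\Pi_{k+1}=-\Pi_k^8\,v_k^4A_k^2B_k,\tag{3.2}
$$

and, on infinite runs,

$$
\frac{e_{k+1}}{e_k^8}=-\frac{A_k^2B_kv_{k+1}}{v_k^4}.\tag{3.3}
$$

**Theorem 3.1.** *There is $C_1$ such that, for $x_0$ close to $\alpha$ and all $k\ge1$,*

$$L_k\ge8^k,\qquad |e_k|\le(C_1|e_0|)^{8^k/2}.$$

*Every infinite run starting close to $\alpha$ has R-order at least 8 and Q-order at least 4.*

*Proof.* By (3.2), $L_{k+1}\ge8L_k-7k\log C$. By (2.1), $L_1\ge4\log(1/|e_0|)-O(1)$. Dividing by $8^{k+1}$ and summing gives

$$8^{-k}L_k\ge\tfrac12\log(1/|e_0|)-O(1).$$

Now use $|e_k|\le C^k|\Pi_k|$ and (2.3). □

The homogeneous solution of (3.1) has size $|a|^k$, whereas the size of the forcing term is governed by $R^{-3k}$. The next theorem treats the case in which the former dominates.

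**Theorem 3.2.** *Suppose that $a\ne0$ and $|a|R^3>1$, where $R=\infty$ is allowed. Fix $\lambda_0$ and $\gamma_0$. For all but one value of $\beta_0$, every infinite run starting sufficiently close to $\alpha$ satisfies*

$$\lim_{k\to\infty}\frac{e_{k+1}}{e_k^8}=c_2^2c_3(c_2c_3-c_4).$$

*Proof.* Choose $R'<R$ with $|a|R'^3>1$. Cauchy's formula for divided differences and the first bound in (2.3) give $d_n=O(R'^{-n})$, uniformly on $\Delta$. By (3.1), $v_k/a^{k-1}$ converges uniformly to a holomorphic function $v_\infty$, with

$$
v_\infty(\alpha)=c_3-c_2(c_2+\gamma_0)-\frac{\beta_0}{f'(\alpha)}+\sum_{j\ge1}a^{-j}(c_{3j+3}-c_2c_{3j+2}).
$$

This number vanishes for exactly one $\beta_0$. For any other value, $v_\infty\ne0$ near $\alpha$. There we have $A_k/v_k\to c_2$, $B_k/v_k\to c_3$ and $v_{k+1}/v_k\to a$. Apply (3.3). □

We can remove all restrictions by adding a dominant term to (3.1). For $k\ge1$, keep $\lambda_k$ and $\gamma_k$ as in (1.2), and put

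$$
\begin{cases}
\Gamma_k=\max\limits_{2\le n\le3k+2}\left|\dfrac{f[z_0,\dots,z_n]}{f[z_0,z_1]}\right|^{1/(n-1)},\qquad \Lambda_k=1+\lceil3\Gamma_k^3\rceil,\\[3mm]
\beta_k=\frac16N_{3k+2}'''(y_k)-\Lambda_k^k\,\Omega_k(x_k).
\end{cases}\tag{3.4}
$$

This rule needs no additional evaluations and no knowledge of $R$.

**Theorem 3.3.** *Let $f$ be any function holomorphic near a simple zero $\alpha$, and let $\lambda_0\ne0,\gamma_0,\beta_0$ be arbitrary. For $x_0$ close to $\alpha$, the method with (3.4) converges, and $\Lambda_k$ is eventually a constant $\Lambda$. If the run is infinite, then*

$$\lim_{k\to\infty}\frac{e_{k+1}}{e_k^8}=-c_2^2c_3\Lambda .$$

*Proof.* While the nodes stay in a fixed small neighborhood of $\alpha$, Cauchy's formula bounds $\Lambda_k$ by a constant depending only on $f$.

After the rescaling in the proof of Theorem 2.2, the new term in $\beta_k$ becomes $-\theta_k\Omega_k(x_k)$, where $\theta_k=s^{3k+2}\Lambda_k^k/f'(\alpha)$. For small $s$ we have $|\theta_k|\le1$. In that proof $\Omega(x)=\Pi+O(\varepsilon\Pi)$, so $D$ gains the term $\theta_k$, and the choice of $K$ still gives $|D|\le K$. Thus the induction applies pointwise in $x_0$. All its conclusions except holomorphy remain valid, with $\Lambda_k^k/f'(\alpha)$ added to the right side of (3.1).

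The integers $\Lambda_k$ are nondecreasing and bounded. They are therefore eventually equal to some $\Lambda\ge1+3\Gamma^3$, where $\Gamma=\lim\Gamma_k$. As $x_0\to\alpha$, the quotients defining $\Gamma_1$ tend to $c_2,\dots,c_5$. Since

$$|a|\le2\max\big(|c_2|,|c_3|^{1/2},|c_4|^{1/3}\big)^3,$$

we have $|a|<\Lambda$ for $x_0$ close to $\alpha$.

Next, $f[z_0,\dots,z_n]/f'(\alpha)=d_n+(z_n-\alpha)d_{n+1}$, and the last term decays faster than any geometric sequence. The definition of $\Gamma$ then gives $d_{3k+l}=o(\Lambda^k)$ for $l=1,2,3$. Hence

$$v_{k+1}=av_k+\Lambda^k\big(1/f'(\alpha)+o(1)\big),$$

and $v_k/\Lambda^k\to1/\big(f'(\alpha)(\Lambda-a)\big)\ne0$. The conclusion follows from (2.5) and (3.3). □

## 4. Examples and Comparisons

The first four test functions of [13] satisfy $|a|R^3>1$:

$$
\begin{aligned}
f_1&=e^{x^3-x}-\cos(x^2-1)+x^3+1,&\alpha&=-1,\\
f_2&=\log(1+x^2)+e^{x^2-3x}\sin x,&\alpha&=0,\\
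f_3&=e^{-5x}(x-2)(x^{10}+x+2),&\alpha&=2,\\
f_4&=\tfrac8{17}-\sqrt6+\tfrac{x^3}{1+x^4}+\sqrt{8+x^4}\,\sin\tfrac{\pi}{2+x^2},&\alpha&=-2.
\end{aligned}
$$

Table 1 compares the limit in Theorem 3.2 with quotients formed from the errors published in [13, Table 1] for $m=4$. At that stage no node has yet been discarded.

**Table 1.** Predicted limits and published errors.

| Function | $\lvert a\rvert R^3$ | Limit $\lvert c_2^2c_3a\rvert$ | $\lvert e_3\rvert/\lvert e_2\rvert^8$ from [13] |
|---|---|---|---|
| $f_1$ | $\infty$ | $0.0259$ | $0.0287$ |
| $f_2$ | $19/6$ | $608/9\approx67.6$ | $67.1$ |
| $f_3$ | $\infty$ | $1.3\times10^{-4}$ | $7.8\times10^{-4}$ |
| $f_4$ | $1.66$ | $0.053$ | $0.053$ |

Three of the quotients are already near their limits at $k=2$. For $f_3$ the coefficient $c_2\approx-0.018$ is small, so (2.5) suggests a later onset. The table is not used in any proof.

Both sides of the threshold occur for the level sets of Runge's function,

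$$
f(x)=\frac1{1+x^2}-\frac1{1+\alpha^2},\qquad\alpha>0.\tag{4.1}
$$

Write $i-\alpha=Re^{i\vartheta}$ and $U_n=\sin((n+1)\vartheta)/\sin\vartheta$. The generating function of the Chebyshev polynomials and the identity $U_1U_{n+1}-U_2U_n=-U_{n-2}$ give

$$
c_n=\frac{U_n}{U_1R^{n-1}},\qquad c_{n+1}-c_2c_n=-\frac{U_{n-2}}{U_1^2R^n},\qquad aR^3=-\frac1{U_1}=\frac{\sqrt{1+\alpha^2}}{2\alpha}.\tag{4.2}
$$

Thus Theorem 3.2 applies exactly when $\alpha<1/\sqrt3$, that is, up to the inflection point. The next section treats roots beyond it.

## 5. Dynamical Analysis

We now study the Q-order as a function of the starting point. We make three assumptions.

**(H1)** The zero $\alpha$ is real, and $f$ is real on the real axis. In some disc centered at $\alpha$, the function $f$ is meromorphic with exactly two poles, $\alpha+\rho$ and $\alpha+\bar\rho$, both simple. Here $\rho=Re^{i\vartheta}$ is not real, and $|a|R^3<1$.

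Under (H1) the number $\mu=(1-a\rho^3)/(1-c_2\rho)$ is finite and nonzero. Put

$$u_0=1,\qquad u_1=c_2-\mu/\rho,\qquad u_2=c_3+\mu/\rho^2 .$$

**(H2)** There are $b,\nu>0$ such that $|\operatorname{Im}(u_le^{3in\vartheta})|\ge b(1+|n|)^{-\nu}$ for all $l\in\{0,1,2\}$ and $n\in\mathbb Z$ with $(l,n)\ne(0,0)$.

**(H3)** The initial parameters are real, $\lambda_0f'(\alpha)\notin\{0,-2\}$, and there are infinite runs starting arbitrarily close to $\alpha$.

Note that (H2) makes $\vartheta/\pi$ irrational.

**Theorem 5.1.** *Assume (H1)–(H3). There is a real interval $I$ centered at $\alpha$ on which $\mathrm{AM}_\infty$ converges and has the following properties.*

1. *The starting points of finite runs form a countable dense subset of $I$.*
2. *Every infinite run satisfies $4\le q(x_0)\le8$ and $\sup_k|e_{k+1}|/|e_k|^8=\infty$.*
3. *Outside a set of Hausdorff dimension zero, $\log|e_{k+1}|/\log|e_k|\to8$.*
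4. *On a residual subset of $I$, $q(x_0)=4$.*
5. *For every $q_*\in[4,8]$, the set where $q(x_0)=q_*$ is dense in $I$.*

We need two lemmas. Below, $b$ and $C$ denote positive constants that may change from line to line.

**Lemma 5.2.** *There are a compact interval $I'$ centered at $\alpha$, a number $\chi\in(0,1)$, and real analytic functions $h>0$ and $\phi$ with $\phi'\ne0$ on $I'$, such that the functions*

$$(F_{k,0},F_{k,1},F_{k,2})=R^{3k}h^{-1}\,(v_k,A_k,B_k)$$

*satisfy*

$$
F_{k,l}=\operatorname{Re}\big(u_le^{i(\phi-3k\vartheta)}\big)+O(\chi^k)\quad\text{in }C^1(I').\tag{5.1}
$$

*Proof.* For some $\kappa\ne0$ and $R_1>R$, the function

$$\frac{f(\alpha+z)}{f'(\alpha)}-\frac{\kappa/2}{1-z/\rho}-\frac{\bar\kappa/2}{1-z/\bar\rho}$$

is holomorphic near $|z|\le R_1$. Define

$$H_\rho(x_0)=\prod_{n\ge0}\Big(1-\frac{z_n-\alpha}\rho\Big)^{-1},$$

and define $H_{\bar\rho}$ in the same way. By (2.3), these products are holomorphic and nonzero on $\Delta$, and they converge faster than geometrically.

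The divided difference of $1/(\rho-z)$ at $t_0,\dots,t_n$ is $\prod_j(\rho-t_j)^{-1}$. Hence, uniformly on $\Delta$,

$$d_n=\tfrac12\big(\kappa H_\rho\rho^{-n}+\bar\kappa H_{\bar\rho}\bar\rho^{-n}\big)+O(R_1^{-n}).$$

If $d_n=\rho^{-n}$ and $\delta_{k,3}=0$, then $\rho^{-3k}/\mu$ solves (3.1). Choose $\chi<1$ larger than both $|a|R^3$ and $(R/R_1)^3$. By linearity,

$$
v_k=\tfrac12\Big(\frac{\kappa H_\rho}{\mu}\rho^{-3k}+\frac{\bar\kappa H_{\bar\rho}}{\bar\mu}\bar\rho^{-3k}\Big)+O(\chi^kR^{-3k}).
$$

By (2.5), the same formula holds for $A_k$ and $B_k$, with the two terms multiplied by $u_l$ and $\bar u_l$ for $l=1$ and $l=2$, respectively. The remainders are holomorphic, so their derivatives obey the same bounds on a smaller disc.

For real $x_0$ we have $H_{\bar\rho}=\overline{H_\rho}$. Writing $\kappa H_\rho/\mu=he^{i\phi}$ gives (5.1). Finally,

$$\log H_\rho=(2+\lambda_0f'(\alpha))\,e_0/\rho+O(e_0^2).$$

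Thus $\phi'(\alpha)=(2+\lambda_0f'(\alpha))\operatorname{Im}(1/\rho)\ne0$, and we take $I'$ small. □

Shrink $I'$ so that $\phi(I')$ has length less than 1, and let $I$ be its middle half. We record the consequences of (5.1) for indices at least $n_0$, where $n_0$ is large.

The set where $|\cos(\phi-3k\vartheta+\arg u_l)|\le\frac12$ is an interval, possibly empty. On it $|F_{k,l}'|\ge b$, and off it $|F_{k,l}|\ge b$. So each $F_{k,l}$ has at most one zero in $I'$. If $Z_k$ denotes the set of these at most three zeros, then

$$
|F_{k,l}(x)|\ge b\min\{1,\operatorname{dist}(x,Z_k)\}\qquad(x\in I).\tag{5.2}
$$

A zero $p$ of $F_{k,l}$ satisfies

$$
\phi(p)\equiv3k\vartheta-\arg u_l+\pi/2+O(\chi^k)\pmod\pi.\tag{5.3}
$$

Conversely, a solution in $I$ of this congruence without its error term lies within $O(\chi^k)$ of a zero.

By (H2), if $F_{k,0}(p)=F_{j,l}(p')=0$ and $(j,l)\ne(k,0)$, then

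$$
|p-p'|\ge b(1+|k-j|)^{-\nu}-C\chi^{\min(j,k)}.\tag{5.4}
$$

Since $u_1$, $u_2$ and $e^{3i\vartheta}$ are not real, we also have

$$
|F_{k,0}(x)|<b\ \Longrightarrow\ |F_{k,1}(x)|,\ |F_{k,2}(x)|,\ |F_{k+1,0}(x)|\ge b.\tag{5.5}
$$

Put $\eta_j=\exp(-2^j)$. Call a pair $(J,n)$ *admissible* if $n\ge n_0$, the set $J\subset I$ is a compact interval of length at least $\eta_{n-1}$, and $\Pi_n$ has no zero in $J$.

By (H3), no $\Pi_n$ vanishes identically. By (3.2), $\Pi_n$ therefore has only $O(n)$ distinct zeros in $I$. Hence every subinterval of $I$ contains the interval of an admissible pair.

The second lemma finds zeros of $v_k$ at which the run has not stopped earlier.

**Lemma 5.3.** *Let $n_0$ be sufficiently large, and let $(J,n)$ be admissible. For arbitrarily large $k$, the function $v_k$ has a zero $p$ in the middle third of $J$ such that*

$$
\operatorname{dist}(p,Z_j)\ge\eta_j+\eta_k\quad(n\le j\le4k,\ j\ne k),\qquad \operatorname{dist}(p,Z_k\setminus\{p\})\ge2\eta_k .
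$$

*In particular, $\Pi_k(p)\ne0$.*

*Proof.* Let $P/K$ be a continued fraction convergent of $3\vartheta/\pi$ with $K$ large, and consider the indices $K<k\le2K$. Each number $3k\vartheta/\pi$ is within $2/K$ of $kP/K$, and the latter numbers run through all multiples of $1/K$ modulo 1. By (5.3), an interval $J_1\subset I$ contains a zero of $v_k$ for

$$K|\phi(J_1)|/\pi+O(1)$$

of these indices, uniformly in $J_1$.

At least $b\eta_{n-1}K-O(1)$ indices therefore give a zero in the middle third of $J$. Discard those whose zero lies within $2\eta_j$ of $Z_j$ for some $j$ with $n\le j<\sqrt K$. The number discarded is at most

$$\sum_{n\le j<\sqrt K}\big(C\eta_jK+O(1)\big)\le C\eta_nK+O(\sqrt K).$$

Since $\eta_n=\eta_{n-1}^2$, some indices remain when $n_0$ and $K$ are large.

For $\sqrt K\le j\le8K$, the bound in (5.4) is at least $b(1+8K)^{-\nu}-C\chi^{\sqrt K}$. This exceeds $\eta_j+\eta_k$ for large $K$, which gives the remaining inequalities. The last assertion follows from (3.2). □

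*Proof of Theorem 5.1.*

**Part 1.** A run is finite exactly when some $\Pi_k$ vanishes at $x_0$, so these starting points are countable. They are dense by Lemma 5.3, because $v_k(p)=0$ implies $e_k=0$.

**Part 2.** For an infinite run define

$$\tau_k=-\frac{\log|v_k|}{L_k},\qquad \sigma_k=-\frac{\log|A_k^2B_kv_{k+1}|}{L_k}.$$

Both sequences have nonnegative lower limit, by the exponential bounds of Theorem 2.2 and $L_k\ge8^k$. From (2.4) and (3.2),

$$
\frac{\log|e_{k+1}|}{\log|e_k|}=4+\frac{4+\sigma_k}{1+\tau_k}.\tag{5.6}
$$

We claim that

$$
q(x_0)=4+\frac4{1+\tau},\qquad\text{where }\tau=\limsup_{k\to\infty}\tau_k\in[0,\infty].\tag{5.7}
$$

The inequality $\ge$ follows from (5.6). For the reverse, we find a subsequence along which $\tau_k\to\tau$ and $F_{k,0}(x_0)\to0$. If $\tau>0$, any subsequence with $\tau_k\to\tau$ will do. If $\tau=0$, then $\tau_k\to0$, and the subsequence exists by (5.1) and the irrationality of $\vartheta/\pi$.

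Along this subsequence, (5.5) gives $\sigma_k\to0$, which proves (5.7). Along the same subsequence, (3.3) and (5.5) give

$$\frac{|e_{k+1}|}{|e_k|^8}=\frac{F_{k,1}^2\,|F_{k,2}F_{k+1,0}|}{R^3F_{k,0}^4}\to\infty.$$

**Part 3.** The set of points lying within $\eta_k$ of $Z_k$ for infinitely many $k$ has Hausdorff dimension zero, since $\sum_k\eta_k^s<\infty$ for all $s>0$. Add to it the countable set of Part 1. At every other point, (5.2) gives $\log|F_{k,l}|=O(2^k)$. Thus $\tau_k,\sigma_k\to0$, and (5.6) tends to 8.

**Part 4.** For each $N\ge1$, the set

$$O_N=\bigcup_{k\ge N}\{x_0\in I:\ |v_k|<|\Pi_k|^N\}$$

is open in $I$. It contains the points supplied by Lemma 5.3 with $k\ge N$, so it is dense. Remove the countable set of Part 1 from $\bigcap_NO_N$. The remaining set is residual, and $\tau=\infty$ on it. By (5.7), $q=4$ there.

**Part 5.** Parts 3 and 4 cover the endpoints. Let $4<q_*<8$ and $\tau_*=(8-q_*)/(q_*-4)$. Start with an admissible pair $(J,n)$ inside a prescribed subinterval. Take $k$ large and $p$ as in Lemma 5.3.

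On $[p,p+\eta_k]\subset J$, inequality (5.2) gives

$$
|F_{j,l}|\ge b\eta_j\qquad(n\le j\le4k,\ j\ne k).\tag{5.8}
$$

By (3.2),

$$L_k=8^{k-n}L_n-\sum_{j=n}^{k-1}8^{k-1-j}\log|v_j^4A_j^2B_j|.$$

On this interval the $j$th logarithm is $O(2^j)$, and its derivative is $O(1/\eta_j)$. Hence $L:=L_k(p)$ satisfies $8^k\le L\le C_J8^k$, where $C_J$ depends on $(J,n)$ but not on $k$. For large $k$ we also have, on the same interval,

$$|L_k-L|\le C_J8^k\eta_k/\eta_{k-1}\le1.$$

Put

$$J'=[\,p+e^{-\tau_*L},\ p+2e^{-\tau_*L}\,].$$

For large $k$, this interval lies in $(p,p+\eta_k)$ and has length at least $\eta_{4k-1}=\exp(-16^k/2)$. By Lemma 5.3 and (3.2), $\Pi_{4k}$ has no zero in it. So $(J',4k)$ is admissible.

On $J'$, the quantity $|F_{k,0}(x)|$ lies between two constant multiples of $|x-p|$. Together with (5.8), this gives

$$\tau_k=\tau_*+O(k8^{-k}),\qquad \tau_j=O(4^{-j})\quad(n\le j<4k,\ j\ne k),$$

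with constants independent of $(J,n)$.

Repeat the construction with $(J',4k)$, and continue indefinitely. The nested compact intervals have a common point. Its run is infinite, and $\limsup\tau_j=\tau_*$ there. By (5.7), its Q-order is $q_*$. □

**Corollary 5.4.** *Let $f$ be given by (4.1), with $\alpha$ rational, $\alpha>1/\sqrt3$ and $\alpha\ne1$. Let the initial parameters be real, with $\lambda_0f'(\alpha)\notin\{0,-1,-2\}$ and $\gamma_0\ne-c_2$.*

1. *The conclusions of Theorem 5.1 hold for all but countably many $\beta_0$.*
2. *For $\alpha=2$, they hold with the parameters $\lambda_0=\gamma_0=\beta_0=0.1$ used in [13].*
3. *For each finite $m$, all infinite runs of $\mathrm{AM}_m$ starting close to $\alpha$ have Q-order $r_m>7.5$.*

*Proof.* Condition (H1) follows from (4.2), with $\rho=i-\alpha$. The number $\zeta=e^{2i\vartheta}=(\alpha-i)/(\alpha+i)$ lies in $\mathbb Q(i)$, has modulus 1, and differs from $\pm1,\pm i$. It is therefore not an algebraic integer, and in particular not a root of unity. So $U_n\ne0$ for all $n\ge0$. Assertion 3 now follows from (4.2) and Theorem 2.3.

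Using (4.2) and $U_2=\zeta+1+\zeta^{-1}$, we find

$$\mu=-\frac{U_2}\zeta,\qquad u_1=\frac{U_2^2}{U_1R\,\zeta},\qquad u_2=\frac{\zeta-\zeta^{-2}-\zeta^{-3}}{R^2}.$$

The number $u_1e^{3in\vartheta}$ is never real, because $\zeta^{3n-2}\ne1$. If $u_2e^{3in\vartheta}$ were real, then

$$\zeta^{3n+1}-\zeta^{3n-2}-\zeta^{3n-3}+\zeta^3+\zeta^2-\zeta^{-1}=0.$$

The highest power occurs only once, since $3n+1\ne3$. This would make $\zeta$ an algebraic integer, a contradiction.

Baker's theorem on linear forms in logarithms [1, Theorem 3.1] has the following consequence. For nonzero algebraic numbers $\xi$ and $\omega$, there are $b,\nu>0$ such that $|\xi\omega^n-1|\ge b(1+|n|)^{-\nu}$ for all integers $n$ with $\xi\omega^n\ne1$. Taking $\xi=u_l/\bar u_l$ and $\omega=\zeta^3$ gives (H2).

For (H3), it suffices that no $\Pi_k$ vanishes identically. By (2.1), (2.2) and (3.2), this holds if $v_k,A_k,B_k$ are all nonzero at $x_0=\alpha$. At that point,

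$$
v_{k+1}=av_k+c_{3k+3}-c_2c_{3k+2},\qquad A_k=c_2v_k-c_{3k+1},\qquad B_k=c_3v_k+c_{3k+2}.
$$

Since $ac_2c_3\ne0$, each of $v_k,A_k,B_k$ is a nonconstant affine function of $\beta_0$. This proves assertion 1.

For $\alpha=2$ and the stated parameters,

$$c_2=-\tfrac{11}{20},\qquad c_3=\tfrac6{25},\qquad a=\tfrac1{20},\qquad v_1=\tfrac{247}{400}.$$

The recurrence $5c_n=-4c_{n-1}-c_{n-2}$, valid for $n\ge3$, shows that every $c_n$ has 2-adic valuation at least $-2$. By induction, $v_k$ has valuation $-2k-2$. Thus $c_2v_k$ and $c_3v_k$ have valuation at most $-3$, and $v_kA_kB_k\ne0$. This proves assertion 2. □

## 6. Concluding Remarks

The Q-orders of the truncated methods tend to eight, but the adaptive method need not inherit this limit. Its reduced error $e_k/\Pi_k$ follows the linear recurrence (3.1), in which the local constant $c_4-c_2c_3$ competes with the singularities of $f$. By (4.2) and Corollary 5.4, the constant 1 in the condition $|a|R^3>1$ cannot be lowered. The bounds 4 and 8 in Theorem 3.1 are both attained.

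A low Q-order here does not mean slow overall convergence. It arises when an exceptionally accurate iterate makes the stored values nearly useless for the following step. Likewise, the rule (3.4) makes the convergence regular, and we do not claim that it makes the errors smaller.

All results concern exact arithmetic. For the unmodified method, we have not determined the Q-order when $|a|R^3=1$, or for other configurations of singularities below the threshold.
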